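# A short proof of strong convergence for a Bregman–Tseng method for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jolaoso, Shehu and Cho proved that an anchored, self-adaptive Tseng method converges strongly to a common solution of a variational inequality and finitely many fixed point problems in a real reflexive Banach space. In their theorem, the Bregman distance comes from a strongly convex, uniformly Fréchet differentiable function, and the operator is Lipschitz continuous, pseudo-monotone and weakly sequentially continuous. The mappings are Bregman quasi-nonexpansive, their asymptotic fixed points are fixed points, and a common solution exists. We give a short, self-contained proof of this theorem under the same conditions on the parameters. It consists of one recursive inequality and one subsequence argument. It needs no preliminary bound on the iterates, no division into cases and no modulus of convexity of the conjugate function. It also identifies the limit, and uses pseudo-monotonicity and weak continuity only on the feasible set.

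**MSC:** 47J25; 65K15; 65J15

**Keywords:** Variational inequality; Fixed point; Bregman distance; Halpern iteration; Strong convergence

## 1 Introduction

Projection methods are among the main tools for solving variational inequalities. The extragradient method of Korpelevich [7] projects twice in each iteration, while the method of Tseng [16] projects once. Vuong [18] and Boţ et al. [4] proved weak convergence of these methods for pseudo-monotone, Lipschitz and weakly sequentially continuous operators in Hilbert spaces. Convergence in norm is usually obtained by adding the anchoring step of Halpern [5].

Jolaoso et al. [6] combined Tseng's method and Halpern's step with a self-adaptive stepsize and an average of Bregman quasi-nonexpansive mappings. Their main result [6, Theorem 3.8] is the strong convergence of this scheme in reflexive Banach spaces. The proof first bounds the iterates by Jensen's inequality. It then estimates the averaging step by a gauge of uniform convexity of the conjugate function, and the anchoring step by a subgradient inequality. Weak cluster points are identified by a perturbation argument, as in [4, 18], followed by Minty's lemma. The proof ends with two cases, based on the lemmas of Xu [20] and Maingé [8].

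There are known ways to shorten the last stage of such proofs. The two cases can be settled once in an abstract result, as in Aoyama et al. [1] and Saejung and Yotkaew [13]; see also the recent scalar lemma of Barros et al. [2]. They can also be avoided by dividing the residual by the anchoring parameter and moving it into the error term of Xu's lemma. We recall this device from work on split feasibility problems, for instance Wang [19], and we use it below. These improvements leave the earlier stages in place. For example, [1] still needs a boundedness lemma and separate estimates for averaging and anchoring, and the recent analysis of Bregman averages in [17] still uses a modulus of convexity of the conjugate.

In this paper, we remove those stages as well. We treat averaging and anchoring as a single convex combination of gradients, and compute the Bregman distance to the new iterate exactly. The negative terms of the resulting identity supply the boundedness, the vanishing residuals and the characterization of the limit. We also replace the perturbation argument by a few lines that stay inside the feasible set.

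The identity itself is known. It is the bias–variance decomposition for Bregman distances [10], and a two-point form appears in the analysis of golden ratio algorithms [15]. Writing the anchoring error as a difference of two distances is familiar from Halpern's iteration in CAT(0) spaces [12]. Our estimate for the Tseng step is that of [6, Lemma 3.5], derived in the manner of Solodov and Svaiter [14]. What we contribute is the shorter proof obtained from these ingredients and Lemma 2.5 below.

Section 2 fixes the notation and proves three elementary lemmas. Section 3 recalls the algorithm and proves the convergence theorem, and Sect. 4 contains closing remarks. Since the algorithm is unchanged, we refer to [6] for applications and numerical experiments.

## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We use two textbook facts freely: bounded sequences in $E$ have weakly convergent subsequences, and closed convex sets are weakly closed. By the second, continuous convex functions are weakly lower semicontinuous.

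For $A:E\to E^*$, we write
$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge 0\ \text{ for all } v\in C\}.$$

**Definition 2.1** The operator $A$ is called

(a) *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;

(b) *pseudo-monotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(c) *weakly sequentially continuous on $C$* if $Aq_k\rightharpoonup Aq$ whenever $q_k\in C$ and $q_k\rightharpoonup q$.

The Bregman distance of a differentiable convex function $f:E\to\mathbb R$ is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
We always take $f$ to be *strongly convex* with constant $\beta>0$, that is,
$$D_f(x,y)\ge\frac\beta2\|x-y\|^2\qquad\forall x,y\in E. \tag{2.1}$$
We also take $f$ to be *uniformly Fréchet differentiable*. This is needed only on bounded sets, where it means that, for each bounded $B\subset E$,
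$$\omega_B(t):=\sup\{D_f(x+h,x):x\in B,\ \|h\|=t\}=o(t)\quad\text{as } t\downarrow0. \tag{2.2}$$

For $\xi\in E^*$, the function $f-\xi$ is continuous, strictly convex and coercive. It therefore has exactly one minimizer on each nonempty closed convex set. Minimizing over $E$ shows that $\nabla f:E\to E^*$ is a bijection. Its inverse is the gradient $\nabla f^*$ of the Fenchel conjugate (see [3]).

The Bregman projection $Proj^f_K(x)$ is the minimizer of $D_f(\cdot,x)$ on $K$, whenever this minimizer exists and is unique. Thus $y=Proj_C^f(\nabla f^*(\xi))$ minimizes $f-\xi$ on $C$, and the first-order optimality condition reads
$$\langle\xi-\nabla f(y),v-y\rangle\le0\qquad\forall v\in C. \tag{2.3}$$

**Definition 2.2** Let $T:E\to E$ have fixed point set $F(T)$.

(a) The set $\hat F(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{q_k\}$ with $q_k-Tq_k\to0$.

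(b) $T$ is *Bregman quasi-nonexpansive* if $F(T)\neq\emptyset$ and $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in E$.

**Lemma 2.3** (cf. [10, 14]) *Let $p\in E$.*

(i) *For all $x,y,z\in E$,*
$$\langle\nabla f(x)-\nabla f(z),p-y\rangle=D_f(p,z)-D_f(p,x)+D_f(y,x)-D_f(y,z).$$

(ii) *If $\nabla f(y)=\sum_j\lambda_j\nabla f(v_j)$ is a finite convex combination, then*
$$D_f(p,y)=\sum_j\lambda_j\big[D_f(p,v_j)-D_f(y,v_j)\big].$$

*Proof* By definition,
$$D_f(p,v)-D_f(y,v)=f(p)-f(y)-\langle\nabla f(v),p-y\rangle .$$
For (i), subtract the case $v=x$ from the case $v=z$. For (ii), average the cases $v=v_j$ with weights $\lambda_j$; the right-hand side becomes $D_f(p,y)$. □

**Lemma 2.4** (cf. [11]) *$\nabla f$ is uniformly continuous on every bounded set $B\subset E$.*

*Proof* Let $x,y\in B$ and $\|h\|=\|x-y\|=t>0$. Lemma 2.3(i) gives
$$\langle\nabla f(x)-\nabla f(y),h\rangle=D_f(y+h,y)-D_f(y+h,x)+D_f(y,x)\le2\omega_B(t).$$
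Hence $\|\nabla f(x)-\nabla f(y)\|\le2\omega_B(t)/t$, and (2.2) applies. □

The next lemma adapts the segment argument of Minty [9].

**Lemma 2.5** *Let $A:E\to E^*$ be continuous, and let it be pseudo-monotone and weakly sequentially continuous on $C$. Suppose that $q_k\in C$, $q_k\rightharpoonup q$ and*
$$\liminf_{k\to\infty}\langle Aq_k,v-q_k\rangle\ge0\qquad\forall v\in C. \tag{2.4}$$
*Then $q\in VI(C,A)$.*

*Proof* We have $q\in C$. Suppose that $\langle Aq,v-q\rangle<0$ for some $v\in C$. By continuity, there is $t\in(0,1)$ such that $c=q+t(v-q)\in C$ satisfies $\langle Ac,v-q\rangle<0$. Then
$$\langle Ac,c-q_k\rangle\to t\langle Ac,v-q\rangle<0. \tag{2.5}$$
By pseudo-monotonicity, $\langle Aq_k,c-q_k\rangle<0$ for all large $k$. For these $k$,
$$\langle Aq_k,v-q_k\rangle<\langle Aq_k,v-c\rangle\to(1-t)\langle Aq,v-q\rangle<0,$$
which contradicts (2.4). □

## 3 Main results

We now state the hypotheses, recall the algorithm of [6] and prove that it converges.

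**Assumption 3.1**

(a) $C$ is a nonempty closed convex subset of the real reflexive Banach space $E$.

(b) $A:E\to E^*$ is $L$-Lipschitz continuous on $E$, and is pseudo-monotone and weakly sequentially continuous on $C$.

(c) $T_1,\dots,T_N:E\to E$ are Bregman quasi-nonexpansive, with $\hat F(T_i)=F(T_i)$ for each $i$.

(d) $\Gamma:=VI(C,A)\cap\bigcap_{i=1}^NF(T_i)\ne\emptyset$.

**Assumption 3.2** The function $f:E\to\mathbb R$ is uniformly Fréchet differentiable and strongly convex with constant $\beta>0$.

**Assumption 3.3**

(a) $\beta_{n,i}\in(0,1)$, $\sum_{i=0}^N\beta_{n,i}=1$, and $\liminf_{n}\beta_{n,0}\beta_{n,i}>0$ for $i=1,\dots,N$.

(b) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$.

(c) $u_n\in E$ and $u_n\to u^*$.

Each of these conditions is assumed in [6]. That paper also lists some further properties of $f$, and imposes all of Assumption 3.1(b) on the whole of $E$. We write $T_0$ for the identity mapping.

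---

**Algorithm 1** ([6, Algorithm 1])

**Step 0:** Choose $x_0\in E$, $\alpha_0>0$ and $\mu\in(0,\beta)$. For $n=0,1,\dots$, perform Steps 1–4.

**Step 1:** $y_n=Proj_C^f\big(\nabla f^*(\nabla f(x_n)-\alpha_nAx_n)\big)$.

**Step 2:** $z_n=\nabla f^*\big(\nabla f(y_n)-\alpha_n(Ay_n-Ax_n)\big)$.

**Step 3:** $w_n=\nabla f^*\big(\sum_{i=0}^N\beta_{n,i}\nabla f(T_iz_n)\big)$.

**Step 4:** $x_{n+1}=\nabla f^*\big(\delta_n\nabla f(u_n)+(1-\delta_n)\nabla f(w_n)\big)$, and
$$\alpha_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \alpha_n\Big\}&\text{if }Ax_n\ne Ay_n,\\[2mm] \alpha_n&\text{otherwise.}\end{cases}$$

---

In [6], one sets $z_n=x_n$ when $x_n=y_n$. Step 2 gives the same value, so no separate branch is needed.

*Remark 3.4* The sequence $\{\alpha_n\}$ is nonincreasing and $\alpha_n\ge\min\{\alpha_0,\mu/L\}$, so it has a positive limit. Put $\theta_n=\mu\alpha_n/(\beta\alpha_{n+1})$. The stepsize rule gives
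$$\alpha_n\|Ax_n-Ay_n\|\le\theta_n\beta\|x_n-y_n\|,\qquad\theta_n\to\mu/\beta<1. \tag{3.1}$$
By Step 2, we have $\nabla f(x_n)-\alpha_nAx_n-\nabla f(y_n)=\nabla f(x_n)-\nabla f(z_n)-\alpha_nAy_n$. So (2.3), applied to Step 1, becomes
$$\langle\nabla f(x_n)-\nabla f(z_n),v-y_n\rangle\le\alpha_n\langle Ay_n,v-y_n\rangle\qquad\forall v\in C. \tag{3.2}$$

We collect all the residuals of one iteration in the number
$$r_n=(1-\theta_n)\big[D_f(y_n,x_n)+D_f(z_n,y_n)\big]+\sum_{i=0}^N\beta_{n,i}D_f(x_{n+1},T_iz_n).$$
By (3.1), $r_n\ge0$ for all large $n$. Assumptions 3.1–3.3 are in force in the next two lemmas.

**Lemma 3.5** *For all $p\in\Gamma$ and $n\ge0$,*
$$D_f(p,x_{n+1})\le(1-\delta_n)\big[D_f(p,x_n)-r_n\big]+\delta_n\big[D_f(p,u_n)-D_f(x_{n+1},u_n)\big]. \tag{3.3}$$

*Proof* Since $p\in VI(C,A)$ and $y_n\in C$, pseudo-monotonicity gives $\langle Ay_n,p-y_n\rangle\le0$. So (3.2) with $v=p$ and Lemma 2.3(i) yield
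$$D_f(p,z_n)\le D_f(p,x_n)-D_f(y_n,x_n)+D_f(y_n,z_n).$$
By Step 2, (3.1) and (2.1),
$$\begin{aligned}D_f(y_n,z_n)+D_f(z_n,y_n)&=\langle\nabla f(y_n)-\nabla f(z_n),y_n-z_n\rangle\\&\le\theta_n\beta\|y_n-x_n\|\,\|z_n-y_n\|\le\theta_n\big[D_f(y_n,x_n)+D_f(z_n,y_n)\big].\end{aligned}$$
Together, these give
$$D_f(p,z_n)\le D_f(p,x_n)-(1-\theta_n)\big[D_f(y_n,x_n)+D_f(z_n,y_n)\big]. \tag{3.4}$$

Steps 3 and 4 express $\nabla f(x_{n+1})$ as a convex combination of $\nabla f(u_n)$ and the $\nabla f(T_iz_n)$. By Lemma 2.3(ii),
$$\begin{aligned}D_f(p,x_{n+1})={}&\delta_n\big[D_f(p,u_n)-D_f(x_{n+1},u_n)\big]\\&+(1-\delta_n)\sum_{i=0}^N\beta_{n,i}\big[D_f(p,T_iz_n)-D_f(x_{n+1},T_iz_n)\big].\end{aligned}$$
Inserting $D_f(p,T_iz_n)\le D_f(p,z_n)$ and then (3.4) proves (3.3). □

**Lemma 3.6** *If $r_n\to0$ and $x_{n+1}\rightharpoonup q$ along an infinite set $J$ of indices, then $q\in\Gamma$.*

*Proof* All limits are taken along $J$. By (3.1) and Assumption 3.3(a), the coefficients $1-\theta_n,\beta_{n,0},\dots,\beta_{n,N}$ in $r_n$ are eventually bounded below by a positive constant. So (2.1) gives
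$$y_n-x_n\to0,\qquad z_n-y_n\to0,\qquad x_{n+1}-T_iz_n\to0\quad(i=0,\dots,N).$$
Since $T_0z_n=z_n$, the sequences $x_n$, $y_n$ and $z_n$ all converge weakly to $q$, and $z_n-T_iz_n\to0$. Hence $q\in\hat F(T_i)=F(T_i)$ for $i=1,\dots,N$.

These three sequences are bounded along $J$, and $x_n-z_n\to0$. By Lemma 2.4, the left-hand side of (3.2) tends to $0$. As $\alpha_n$ has a positive limit, $\liminf\langle Ay_n,v-y_n\rangle\ge0$ for every $v\in C$. Lemma 2.5 gives $q\in VI(C,A)$. □

We can now prove the main theorem.

**Theorem 3.7** *Under Assumptions 3.1–3.3, the function $D_f(\cdot,u^*)$ has a unique minimizer $\bar x=Proj_\Gamma^f(u^*)$ on $\Gamma$, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\bar x$.*

*Proof* The set $\Gamma$ is weakly sequentially closed, by Lemma 2.5 and the equalities $\hat F(T_i)=F(T_i)$. The function $D_f(\cdot,u^*)$ is coercive and weakly lower semicontinuous, so it attains a minimum $m$ on $\Gamma$. Let $\bar x$ be any minimizer. We show that $x_n\to\bar x$, which also proves uniqueness.

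Fix $\varepsilon>0$ and put $a_n=D_f(\bar x,x_n)$. We claim that, for all large $n$,
$$a_{n+1}\le(1-\delta_n)a_n+\delta_n\varepsilon. \tag{3.5}$$
Suppose not. By (3.3) with $p=\bar x$, there is then an infinite set $J$ of indices on which $r_n\ge0$ and
$$D_f(x_{n+1},u_n)+\frac{1-\delta_n}{\delta_n}\,r_n<D_f(\bar x,u_n)-\varepsilon. \tag{3.6}$$
We have $f(u_n)\to f(u^*)$ and, by Lemma 2.4, $\nabla f(u_n)\to\nabla f(u^*)$. So the right-hand side of (3.6) tends to $m-\varepsilon$, and the two nonnegative terms on the left are bounded on $J$.

The bound on the first term and (2.1) show that $\{x_{n+1}\}_{n\in J}$ is bounded. The bound on the second term and $\delta_n\to0$ show that $r_n\to0$ along $J$. After shrinking $J$, we may assume that $x_{n+1}\rightharpoonup q$ along $J$. Then $q\in\Gamma$ by Lemma 3.6. But the weak lower semicontinuity of $f$ and (3.6) give
$$D_f(q,u^*)\le\liminf_{n\in J}\big[f(x_{n+1})-f(u_n)-\langle\nabla f(u_n),x_{n+1}-u_n\rangle\big]\le m-\varepsilon .$$
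This contradicts the definition of $m$, so (3.5) holds for all $n$ from some $n_0$ on.

As in the proof of Xu's lemma [20], we subtract $\varepsilon$ from (3.5) and iterate:
$$a_{n+1}-\varepsilon\le(a_{n_0}-\varepsilon)\prod_{k=n_0}^n(1-\delta_k).$$
The product tends to $0$ because $\sum_k\delta_k=\infty$. Hence $\limsup_n a_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $a_n\to0$, and (2.1) gives $x_n\to\bar x$. □

In [6, Theorem 3.8], the limit is described by the equation $\bar x=Proj^f_\Gamma(\bar x)$, which says that $\bar x\in\Gamma$. Theorem 3.7 contains this statement and specifies which point of $\Gamma$ is reached. The same proof covers the monotone case [6, Corollary 3.9].

**Corollary 3.8** *Theorem 3.7 remains true if Assumption 3.1(b) is replaced by the condition that $A$ is Lipschitz continuous on $E$ and monotone on $C$.*

*Proof* Monotone operators are pseudo-monotone, and weak continuity was used only in the last display of the proof of Lemma 2.5. For monotone $A$, we have $\langle Aq_k,c-q_k\rangle\le\langle Ac,c-q_k\rangle$. So (2.5) already contradicts (2.4) at the point $c\in C$, and that display is not needed. □

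## 4 Conclusion

We have proved the strong convergence theorem of [6] under Assumptions 3.1–3.3, using only weak compactness, weak lower semicontinuity and first-order optimality as background. The proof is shorter than the original, and than its variants based on [1, 2, 13, 19], for three reasons.

(i) One application of Lemma 2.3(ii) replaces Jensen's inequality, the gauge of uniform convexity of $f^*$ and the subgradient inequality for the anchoring step. No continuity of $\nabla f^*$ is used.

(ii) Inequality (3.6) gives boundedness and vanishing residuals on the only subsequence where they are needed. It then contradicts the minimality of $\bar x$ directly. There is no boundedness lemma and no division into cases. Neither the convexity of $\Gamma$ nor the variational characterization of $Proj^f_\Gamma$ is needed.

(iii) Lemma 2.5 tests the operator at a single point of a segment in $C$. This replaces the sequence of perturbed test points and the separate appeal to Minty's lemma. It is also the reason why pseudo-monotonicity on $C$ suffices.
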